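# Rank Completeness in Linear Non-Gaussian Latent-Variable Cyclic Causal Models: Thresholds and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear non-Gaussian models with latent variables and cycles, the ranks of the mixing matrix decide whether two graphs are equivalent (Dai et al., 2026). We ask whether they also decide whether a graph fits the data: if a distribution has exactly the ranks that a graph entails, can that graph approximate it? We prove that it can if there are at most six latent variables, if two vertices meet all latent cycles, or if each strongly connected latent component has one vertex meeting all its cycles. All three bounds are sharp. We give a model with seven latents, and distributions with exactly its ranks, that no member of its equivalence class can approximate. These distributions arise generically from an acyclic system with one noiseless mediator. In general the failure is universal: the matrices with the right ranks outside the model can reproduce any real algebraic set defined over the integers, up to free parameters. In matroid terms, realization spaces of transversal matroids are irreducible up to rank six, can be reducible in rank seven, and satisfy Mnëv universality.

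## 1 Introduction

Constraint-based causal discovery reads constraints off a distribution and returns the graphs that entail them. For fully observed acyclic graphs, such an answer certifies itself. A distribution with the conditional independences of a graph factorizes according to that graph, however it was produced (Lauritzen et al., 1990). With latent variables, conditional independences lose this property, as the Verma constraint shows (Verma & Pearl, 1990).

Linear non-Gaussian models offer much richer constraints. Overcomplete independent component analysis (OICA) identifies the mixing matrix up to column scaling and permutation (Eriksson & Koivunen, 2004), and the ranks of its submatrices count disjoint paths. Extending the fully observed case (Lacerda et al., 2008), Dai et al. (2026) showed that these ranks characterize equivalence under arbitrary latent structure and cycles. Their algorithm, glvLiNG, returns the graphs that realize the observed ranks. They also found polynomial constraints that are not rank constraints, and left their interpretation open.

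Equivalence compares a graph with another graph. We instead compare a graph with data: *does having exactly the right ranks mean that the graph fits?* If so, all other constraints are redundant. If not, a rank-based method can match every rank and still return a class that the same data refute.

Our contributions are as follows.

1. We reduce the question to one about deforming points and hyperplanes (§3).
2. We prove that ranks suffice under each of three conditions on the latent subgraph (§4).
3. We show with one example that all three conditions are sharp, and we identify the constraint that the ranks miss (§5.1).
4. We prove that in general the discrepancy is arbitrarily complicated (§5.2).

The closest result is due to Marcott (2019), who proved the matroid form of a positive answer for transversal matroids that are positroids. He remarked that little was known otherwise. Appendix B discusses related work.

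## 2 Problem Setup

We recall the models in §2.1 and state the question in §2.2. All proofs are in Appendix A.

### 2.1 Preliminaries

**Graphs.** Let $\mathcal G$ be a digraph without self-loops on $V=L\sqcup X$, with $\ell=|L|$ latent and $p=|X|$ observed vertices. Write $N[u]=\{u\}\cup\operatorname{ch}(u)$, and let $\mathcal G[L]$ be the subgraph induced on $L$. The *feedback number* of a digraph is the least number of vertices whose deletion makes it acyclic.

**Models.** The variables satisfy $V=BV+E$. Here $B_{v,u}\ne0$ only if $u\to v$, the matrix $I-B$ is invertible, and the noises are independent, non-constant and non-Gaussian. Let $\mathcal P(\mathcal G)$ be the set of resulting laws of $X$. With $J=I_{X,:}$, the mixing matrices up to column scaling form the set
$$\mathcal M(\mathcal G)=\{JW^{-1}: W\text{ invertible with nonzero diagonal, column }u\text{ supported on }N[u]\}.$$

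**Ranks.** The path rank $\rho_{\mathcal G}(Z,Y)$ is the maximum number of vertex-disjoint directed paths from $Y$ to $Z$. Every $A\in\mathcal M(\mathcal G)$ has $\operatorname{rank}A_{Z,Y}\le\rho_{\mathcal G}(Z,Y)$, with equality for generic parameters. The edge rank $r_{\mathcal G}(Z,L)$ is the size of a largest matching between $Z$ and $L$ that uses pairs $(v,u)$ with $v\in N[u]$. The two ranks are dual (Ingleton & Piff, 1973; Dai et al., 2026, Theorem 1):
$$\rho_{\mathcal G}(X,V\setminus Z)=p-|Z|+r_{\mathcal G}(Z,L).\tag{1}$$

**Equivalence.** A model is *irreducible* if $\rho_{\mathcal G}(X,\{u,v\})=2$ for all $u\ne v$. This holds whenever each latent has at least two observed children. We call $\mathcal G$ and $\mathcal H$ *rank equivalent* if some permutation $\pi$ of $V$ gives $\rho_{\mathcal G}(Z,Y)=\rho_{\mathcal H}(Z,\pi(Y))$ for all $Z\subseteq X$ and $Y\subseteq V$. For irreducible models, this is the equivalence criterion of Dai et al. (2026, Lemma 3).

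### 2.2 Rank Completeness

The matrices with exactly the ranks of $\mathcal G$ form the set
$$\mathcal R(\mathcal G)=\{A\in\mathbb R^{X\times V}:\operatorname{rank}A_{Z,Y}=\rho_{\mathcal G}(Z,Y)\text{ for all }Z\subseteq X,\ Y\subseteq V\}.$$
Below, a bar denotes Euclidean closure.

**Definition 1 (Rank completeness and impostors).** The model $\mathcal G$ is *rank complete* if $\mathcal R(\mathcal G)\subseteq\overline{\mathcal M(\mathcal G)}$. A matrix $A\in\mathcal R(\mathcal G)$ is an *impostor* if no column permutation of $A$ lies in $\overline{\mathcal M(\mathcal H)}$ for any $\mathcal H$ rank equivalent to $\mathcal G$.

These notions carry over to distributions, even though the noise laws may vary along an approximating sequence.

**Lemma 1 (From matrices to distributions).** *Let $\mathcal G$ be irreducible, let $\mathcal H$ be rank equivalent to it, and let $A\in\mathcal R(\mathcal G)$. Let $E$ have independent, non-constant, non-Gaussian components. The law of $AE$ is a weak limit of laws in $\mathcal P(\mathcal H)$ if and only if some column permutation of $A$ lies in $\overline{\mathcal M(\mathcal H)}$.*

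## 3 Developing Geometric Tools for Rank Completeness

If $A=JW^{-1}$, the latent columns of $W$ form a sparse basis of $\ker A$. The ranks of $A$ guarantee sparse vectors in the kernel, but these vectors may be dependent. The following notion lets us try to move them apart.

**Definition 2 (Configurations).** A *pattern* is a finite family $(S_v)_{v\in Y}$ of subsets of $L$. For $Z\subseteq Y$, let $r(Z)$ be the size of a largest matching between $Z$ and $L$ that uses pairs $(v,u)$ with $u\notin S_v$.

A *configuration* in an $\ell$-dimensional real space $K$ consists of vectors $(q_u)_{u\in L}$ and linear functionals $(h_v)_{v\in Y}$ such that $h_v(q_u)=0$ whenever $u\in S_v$. Its *corank* is $\ell-\operatorname{rank}(q_u)_{u\in L}$. It is

- *regular* if its corank is zero;
- *faithful* if $\operatorname{rank}(h_v)_{v\in Z}=r(Z)$ for all $Z\subseteq Y$;
- *approximable* if it is a limit of regular configurations with the same pattern.

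We write $K_Z=\bigcap_{v\in Z}\ker h_v$. An element $v\in Z$ is a *coloop* of $Z$ if $r(Z\setminus\{v\})<r(Z)$.

A digraph gives the pattern $Y=V$, $S_v=\{u\in L:v\notin N[u]\}$, for which $r(Z)=r_{\mathcal G}(Z,L)$. We equip an $\ell$-dimensional subspace $K\subseteq\mathbb R^V$ with its coordinate functionals. We call $K$ faithful if these have the ranks $r$, and regular if it has a basis $(q_u)$ with each $q_u$ supported on $N[u]$.

**Lemma 2 (Reduction to the kernel).**

1. *Every matrix in $\mathcal M(\mathcal G)$ has a regular kernel. A matrix of rank $p$ has a faithful kernel if and only if its column ranks are $\rho_{\mathcal G}(X,\cdot)$.*
2. *Let $A\in\mathcal R(\mathcal G)$. If $\ker A$ is a limit of regular subspaces, then $A\in\overline{\mathcal M(\mathcal G)}$. If $\ker A$ has a basis as above with all $(q_u)_u\ne0$, then $A\in\mathcal M(\mathcal G)$.*
3. *If no observed vertex has a child, then $\mathcal R(\mathcal G)$ consists of the matrices $[A_{:,L}\mid\Delta]$ with faithful kernel and $\Delta$ invertible and diagonal.*

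Our main technical result is the following.

**Proposition 1 (Approximation of configurations).** *A faithful configuration is approximable if its corank is at most two, or if $\ell\le6$.*

## 4 When Rank Constraints Are Complete

We now translate Proposition 1 into graphical terms. The conditions place no restriction on edges into or out of observed variables.

**Theorem 1 (Sufficient conditions for rank completeness).** *If $\mathcal G[L]$ is acyclic, then $\mathcal R(\mathcal G)\subseteq\mathcal M(\mathcal G)$. Moreover, $\mathcal G$ is rank complete under each of the following conditions:*

- *(a) there are at most six latent variables;*
- *(b) $\mathcal G[L]$ has feedback number at most two;*
- *(c) each strongly connected component of $\mathcal G[L]$ has feedback number at most one.*

Condition (c) covers any number of vertex-disjoint latent cycles. Under each condition, every polynomial equation and every non-strict polynomial inequality valid on $\mathcal M(\mathcal G)$ follows from the exact rank pattern. This includes the non-rank constraints displayed by Dai et al. (2026, Appendix C.4), whose example has one latent.

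**Example 1 (The closure is needed).** Take the cycle $L_1\to L_2\to L_3\to L_1$ and three pairs of childless observed variables. Let $L_i$ point to the four observed variables outside pair $i$. The sets $V\setminus N[L_i]$ are three disjoint triples. A faithful kernel corresponds to nine points $h_v$ in the projective plane with exactly these triples collinear, and $q_{L_i}$ must be a multiple of the equation of the $i$-th line.

If the three lines are concurrent, the $q_{L_i}$ are dependent. Lemma 2 then gives a matrix in $\mathcal R(\mathcal G)\setminus\mathcal M(\mathcal G)$. Moving one line slightly repairs it.

## 5 When Rank Constraints Are Incomplete

We first show that Theorem 1 is sharp (§5.1), and then describe how bad the failure can be (§5.2).

### 5.1 Impostors with Seven Latent Variables

Ranks record the dimensions of intersections of the subspaces $K_Z$. A graph also constrains the dimensions of their sums.

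**Lemma 3 (A constraint beyond ranks).** *Let $A\in\mathcal R(\mathcal G)$ and $K=\ker A$. For sets $T_1,\dots,T_m\subseteq V$, put $K_i=K_{T_i}$. Suppose that for $i\ne j$ the set $T_i\cup T_j$ has no coloop and $\dim(K_i\cap K_j)=1$. Suppose that there are $\nu$ distinct such intersections, and that each $K_i$ contains $\dim K_i$ of them. If $A$ is not an impostor, then*
$$\dim(K_1+\dots+K_m)=\nu.\tag{2}$$

Define a digraph $\mathcal G_7$ on sixteen vertices, split into four groups:

| Group | Latent | Observed |
|---|---|---|
| $T_1$ | $L_{12},L_{13},L_{14}$ | $X_1$ |
| $T_2$ | $L_{23},L_{24}$ | $X_2,X_3$ |
| $T_3$ | $L_{34}$ | $X_4,X_5,X_6$ |
| $T_4$ | $L_0$ | $X_7,X_8,X_9$ |

Each $L_{ij}$ points to all other vertices of $T_i\cup T_j$, and $L_0$ points to all observed vertices. There are no other edges.

This model is irreducible. Its nontrivial latent components are $\{L_{12},L_{13},L_{14}\}$ and $\{L_{23},L_{24}\}$, with feedback numbers two and one. It therefore exceeds each bound in Theorem 1 by exactly one.

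Define also an *acyclic* digraph $\mathcal G^*$ on the same vertices and one more latent $z$. Each of $L_{12},L_{23},L_{34},L_0$ points to $z$ and to the other three vertices of its own group. Each of $z,L_{13},L_{14},L_{24}$ points to all observed vertices. We give $z$ no noise, so the mixing matrix of $\mathcal G^*$ has sixteen columns.

**Theorem 2 (Sharpness).** *For almost all edge weights, the mixing matrix of $\mathcal G^*$ lies in $\mathcal R(\mathcal G_7)$ and is an impostor. Hence none of the numbers six, two and one in Theorem 1 can be increased.*

On data from this acyclic system, glvLiNG with oracle OICA returns the class of $\mathcal G_7$ and matches every rank. By Theorem 1(b), every member of that class has latent feedback number at least three. By Lemma 1, no member can approximate the data.

The noiseless mediator is outside the assumptions of Dai et al. (2026), so their recovery guarantee is not contradicted. But no rank reveals the violation, whereas constraint (2) does.

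### 5.2 Universality

Let $\mathsf N$ be a simple rank-three matroid on $\{1,\dots,m\}$ in which any three of $1,2,3,4$ are independent. A *realization* is a family of distinct two-dimensional subspaces $\lambda_i\subseteq\mathbb R^3$, three of which share a nonzero vector exactly when their indices are dependent. Let $\operatorname{Real}(\mathsf N)$ be the set of realizations with $\lambda_1,\dots,\lambda_4$ fixed in standard position.

Let $\mathcal F$ be the set of rank-two flats of $\mathsf N$, and put
$$S_i=\{F\in\mathcal F:i\in F\},\qquad d_i=|S_i|,\qquad \ell=3+\sum_i(d_i-2).$$
We will see that $\ell>|\mathcal F|$.

The digraph $\mathcal G_{\mathsf N}$ has a latent set $L\supseteq\mathcal F$ of size $\ell$, with all possible edges among the latents. Its observed variables are childless and form groups $T_i$ of size $\ell-d_i$. Each vertex of $T_i$ has parent set $L\setminus S_i$. This is an irreducible measurement model with $O(m^3)$ vertices.

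**Theorem 3 (Universality of impostors).** *Let $\mathcal U$ be the Zariski-open subset of $\mathcal R(\mathcal G_{\mathsf N})$ on which $K_{T_1}+\dots+K_{T_m}=K$.*

1. *Every matrix in $\mathcal U$ is an impostor.*
2. *The set $\mathcal U$ is nonempty if and only if $\operatorname{Real}(\mathsf N)$ is.*
3. *Some Zariski-open subset of $\mathcal U$ is isomorphic to a Zariski-open subset of $\operatorname{Real}(\mathsf N)\times\mathbb R^s$ that projects onto $\operatorname{Real}(\mathsf N)$. Here $s=3\ell-1+(\ell-1)p$.*

Isomorphisms are bijections given locally by rational functions in both directions.

**Corollary 1 (Consequences for causal models).**

1. *Let $\Sigma$ be a nonempty real algebraic set defined over $\mathbb Z$. For some irreducible $\mathcal G$, a Zariski-open set of impostors in $\mathcal R(\mathcal G)$ is isomorphic to a Zariski-open subset of some $\Sigma\times\mathbb R^k$ that projects onto $\Sigma$.*
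2. *The impostors can form a set of larger dimension than the model.*
3. *Given $\mathcal G$ and $T_1,\dots,T_m$, deciding whether the ranks force $\sum_iK_{T_i}\ne K$ is hard for the universal theory of the reals. This holds even when the constraint is known to be valid on $\mathcal M(\mathcal G)\cap\mathcal R(\mathcal G)$.*

The faithful subspaces form the real realization space of the transversal matroid with rank function $r$. Our results thus have a purely matroidal form.

**Corollary 2 (Transversal matroids).** *The real realization space of every transversal matroid of rank at most six is Zariski irreducible. That of a certain transversal matroid of rank seven on sixteen elements is reducible. Every $\Sigma$ as above occurs, in the sense of Corollary 1(1), in the realization space of some transversal matroid.*

## 6 Conclusion and Limitations

We have shown that ranks certify the fit of a linear non-Gaussian model when there are few latents or little latent feedback, and we have located three exact thresholds for this guarantee. In general, a graph imposes constraints that its ranks do not imply.

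Several questions remain. We do not classify the rank complete graphs beyond the thresholds. We do not determine the least number of observed variables that admits an impostor, which is at most nine. Our universal family has unbounded feedback number. Finally, all results concern population distributions, and a finite-sample test of (2) remains to be developed.

## References

- Cartwright, D. (2015). Lifting matroid divisors on tropical curves. arXiv:1502.03759.
- Corey, D., & Luber, D. (2023). Singular matroid realization spaces. arXiv:2307.11915.
- Dai, H., Albrecht, I., Spirtes, P., & Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*. arXiv:2603.04780.
- Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B.
- Eriksson, J., & Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11.
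- Fink, A., & Olarte, J. A. (2022). Presentations of transversal valuated matroids. *J. London Math. Soc.* 105.
- Ford, N. (2015). The expected codimension of a matroid variety. *J. Algebraic Combin.* 41.
- Ingleton, A. W., & Piff, M. J. (1973). Gammoids and transversal matroids. *J. Combin. Theory B* 15.
- Kagan, A. M., Linnik, Yu. V., & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Kim, E. J., de Mesmay, A., & Miltzow, T. (2024). Representing matroids over the reals is $\exists\mathbb R$-complete. *Discrete Math. Theor. Comput. Sci.* 26.
- Lacerda, G., Spirtes, P., Ramsey, J., & Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.
- Lafforgue, L. (2003). *Chirurgie des grassmanniennes*. AMS.
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N., & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.
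- Liwski, E., & Mohammadi, F. (2024). Irreducibility, smoothness, and connectivity of realization spaces of matroids and hyperplane arrangements. arXiv:2410.22175.
- Marcott, C. (2019). Basis shape loci and the positive Grassmannian. arXiv:1904.13361.
- Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346.
- Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.
- Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

# Appendix

## A Proofs of Main Results

### A.1 Basics of Configurations

For $S\subseteq L$ and $Z\subseteq Y$, put
$$Q_S=\operatorname{span}(q_u)_{u\in S},\qquad S_Z=\bigcap_{v\in Z}S_v,\qquad H(S)=\bigcap_{v:\,S\subseteq S_v}\ker h_v.$$
Empty intersections are $L$ and $K$, respectively. We always have $Q_S\subseteq H(S)$.

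A set $S\subseteq L$ is *dependent* if $(q_u)_{u\in S}$ is, and a *circuit* is a minimal dependent set. A *relation* is a vector $c\in\mathbb R^L$ with $\sum c_uq_u=0$.

A prime marks a perturbed object. Statements about primed objects are meant for sufficiently small perturbations, which create no new dependent sets. Note that the approximable configurations form a closed set.

We use five facts.

**(F1)** A regular configuration has $\operatorname{rank}h_Z\le r(Z)$ for all $Z$, with equality for generic $h$. This is the relation between matchings and generic rank (Edmonds, 1967).

**(F2)** The inequalities $\operatorname{rank}h_Z\le r(Z)$ hold for all $Z$ if and only if
$$\dim H(S)\ge|S|\quad\text{for all }S\subseteq L.\tag{3}$$
Both directions follow from König's theorem,
$$r(Z)=\min_{S\subseteq L}\big(\ell-|S|+|\{v\in Z:S\not\subseteq S_v\}|\big).\tag{4}$$
Small perturbations do not lower ranks. Hence a perturbation of a faithful configuration is faithful as soon as it satisfies (3). For independent $S$, inequality (3) is automatic.

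**(F3)** In a faithful configuration, $\dim K_Z=|S_Z|$ whenever $Z$ has no coloop. Indeed, let $S$ attain the minimum in (4). Any $v\in Z$ with $S\not\subseteq S_v$ would be a coloop, so $S\subseteq S_Z$. Then $r(Z)=\ell-|S|\ge\ell-|S_Z|\ge r(Z)$. Note also that a union of coloop-free sets is coloop-free.

**(F4)** In a faithful configuration, $h_v$ vanishes on $H(\{u\})$ if and only if $u\in S_v$. Indeed, if $u\notin S_v$, matching $v$ to $u$ shows that adding $v$ raises the rank of $\{w:u\in S_w\}$.

**(F5)** Suppose that $h_v$ vanishes on a subspace $F$, and that $F'\to F$ with constant dimension. Then there are functionals $h'_v\to h_v$ vanishing on $F'$. We say that $h_v$ *follows* $F'$.

### A.2 Proof of Proposition 1

#### A.2.1 Corank at most one

We induct on the number of dependent sets. If there are none, the configuration is regular. Otherwise let $D$ be the unique circuit. By (3), there is $w\in H(D)\setminus Q_D$. Replace one $q_i$, with $i\in D$, by $q_i+\varepsilon w$. This makes $D$ independent.

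Keep $h_v$ if $D\subseteq S_v$. Otherwise $S_v$ is independent, and we let $h_v$ follow $Q'_{S_v}$. Inequality (3) persists, since $H'(S)=H(S)$ for $S\supseteq D$ and all other sets are independent. The perturbed configuration is therefore faithful, and approximable by induction. Let $\varepsilon\to0$. ∎

#### A.2.2 Corank two

Take a counterexample that minimizes $|Y|+\ell$ and, subject to this, the number of dependent sets.

**Step 1: Every $S_v$ is dependent, and $K_Y=0$.**

If some $S_v$ is independent, approximate the configuration without $v$ and let $h_v$ follow $Q'_{S_v}$. This is a contradiction.

Suppose next that $v$ is a coloop of $Y$. Approximate the configuration without $v$ by regular configurations $(q',h')$. By (F1) these are faithful, so $K'_{Y\setminus\{v\}}\to K_{Y\setminus\{v\}}$. The functional $h_v$ is nonzero on the limit. We may thus choose convergent vectors $w'\in K'_{Y\setminus\{v\}}$ with $h_v(w')=1$.

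For each $u\in S_v$, replace $q'_u$ by $q'_u-h_v(q'_u)w'$, and then put $h_v$ back. The resulting configurations tend to $(q,h)$. They are faithful because $v$ is a coloop. They have corank at most one because the vectors are unchanged modulo $w'$. Section A.2.1 gives a contradiction.

So $Y$ has no coloop, and $\dim K_Y=|S_Y|$ by (F3). If $S_Y\ne\varnothing$, pass to $K/K_Y$ with index set $L\setminus S_Y$. This configuration is faithful and has corank at most two, so it is approximable. Lift its regular approximations to $K$, and perturb $(q_u)_{u\in S_Y}$ to a basis of $K_Y$. This approximates $(q,h)$, a contradiction. Hence $K_Y=0$.

**Step 2: There are exactly two circuits, and they are disjoint.**

The relations form a two-dimensional space. Let $U\subseteq L$ be its support. Partition $U$ into classes $P_1,\dots,P_k$, where two indices share a class if their coordinates are proportional on this space. Then $k\ge2$, and the circuits are the sets $U\setminus P_a$.

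Choose a relation $c$ with support $U$, and put $s_a=\sum_{u\in P_a}c_uq_u$. Each $S_v$ contains a circuit, so $h_v$ kills all but at most one of the $s_a$. Since $\sum_as_a=0$, it kills all of them. Thus $s_a\in K_Y=0$. Each class therefore contains a circuit, which forces $k=2$.

Call the two circuits $D_1,D_2$, with relations $c^1,c^2$.

**Step 3: Breaking one circuit.**

Say that a coloop-free set $Z\subseteq Y$ has *type $a$* if $S_Z$ contains $D_a$ but not the other circuit. After exchanging the labels if necessary, we may assume:
$$\text{if a set of type 2 exists, then so does a set of type 1.}\tag{5}$$

Choose $i\in D_1$ and $w\in H(D_1)\setminus Q_{D_1}$. Put $q'_i=q_i+\varepsilon w$ and leave the other vectors unchanged. Then $D_1$ becomes independent, while $c^2$ remains a relation. Consequently,
$$D_1\not\subseteq S\quad\Longrightarrow\quad \dim Q'_S=\dim Q_S\ge|S|-1.\tag{6}$$
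Call $v$ *fixed* if $D_1\subseteq S_v$. For fixed $v$, the functional $h_v$ still vanishes on $Q'_{S_v}$.

**Claim.** *Let $Z\subseteq\{v:D_2\subseteq S_v\}$. There are $h'_v\to h_v$ for $v\in Z$, with $h'_v=h_v$ for fixed $v$, such that $(q',h'_Z)$ is a faithful configuration.*

The claim finishes the proof. Apply it to the largest possible $Z$, and keep the remaining functionals, which are fixed by Step 1. Inequality (3) is automatic for independent $S$, is unchanged for $S\supseteq D_1$, and follows from the claim for $S\supseteq D_2$. We obtain faithful configurations with fewer dependent sets that tend to $(q,h)$. They are approximable by minimality, a contradiction.

**Step 4: Proof of the claim.**

We induct on $|Z|$. If all elements of $Z$ are fixed, keep all functionals. If $Z$ has a coloop $v$, apply induction to $Z\setminus\{v\}$. Then keep $h_v$ if $v$ is fixed, and otherwise let it follow $Q'_{S_v}$, using (6). Faithfulness persists because $v$ is a coloop.

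In the remaining case, $Z$ has type 2. Put $E=S_Z$. By (F3), $K_Z=Q_E\oplus\langle z\rangle$ for some $z\neq0$.

*Case 1: some non-fixed $v\in Z$ has $z\notin Q_{S_v}$.* Apply induction to the proper subset
$$Z^*=\{v\in Z:v\text{ is fixed or }z\in Q_{S_v}\}.$$
Since $K'_{Z^*}\to K_{Z^*}$, we can choose $z'\to z$ in $K'_{Z^*}$. For $v\in Z\setminus Z^*$, let $h_v$ follow $Q'_{S_v}+\langle z'\rangle$. This space has constant dimension by (6).

We check (3) for the family $h'_Z$. If $D_1\subseteq S$ or $z\in Q_S$, only elements of $Z^*$ enter the definition of $H'(S)$, so induction applies. Otherwise $H'(S)$ contains $Q'_S+\langle z'\rangle$, which has dimension at least $|S|$ by (6).

*Case 2: every non-fixed $v\in Z$ has $z\in Q_{S_v}$.* In particular, $z\in Q_L$. Choose $j\in D_1\setminus E$. By adding a multiple of $c^1$ to the coefficients, write $z=\sum x_uq_u$ with $x_j=0$. Put
$$P=\{u\in D_1:x_u=0\},\qquad s=\sum_{u\in P}c^1_uq_u=-\sum_{u\in D_1\setminus P}c^1_uq_u.$$

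For non-fixed $v\in Z$, some expression for $z$ is supported on $S_v$. On $D_1$, its coefficients equal $x-tc^1$ for some $t$. If $t=0$ then $D_1\setminus P\subseteq S_v$, and otherwise $P\subseteq S_v$. Either way $h_v(s)=0$. This also holds for fixed $v$, so $s\in K_Z$.

By (5) there is a set $Z_1$ of type 1, and $s\in Q_{D_1}\subseteq K_{Z_1}$. The set $E\cap S_{Z_1}$ contains neither circuit. Hence (F3) gives
$$s\in K_{Z\cup Z_1}=Q_{E\cap S_{Z_1}}\subseteq Q_E.$$
So $c^1|_P-y$ is a relation for some $y$ supported on $E$. Its entry at $j\in P\setminus E$ shows that it agrees with $c^1$ on $D_1$. Therefore $D_1\setminus P\subseteq E$, that is, $x$ vanishes on $D_1\setminus E$.

Let $F=\operatorname{supp}(x)\setminus E$. This set is nonempty and disjoint from $D_1\cup D_2$. Subtracting an element of $Q_E$ from $z$, we may assume that $z=\sum_{u\in F}x_uq_u$. All relations vanish on $F$, so $z\in Q_S$ if and only if $F\subseteq S$.

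Now put $Z^*=\{v\in Z:F\subseteq S_v\}$. It contains all non-fixed elements of $Z$, and it is a proper subset because $F\not\subseteq E$. Apply induction to $Z^*$ and keep the other functionals. Every $h'_v$ with $v\in Z$ kills $z$, because the vectors indexed by $F$ have not moved.

If $F\subseteq S$, then (3) holds by induction. If $D_1\subseteq S$, it is unchanged. Otherwise $H'(S)\supseteq Q'_S+\langle z\rangle$, and (6) gives (3). ∎

#### A.2.3 At most six vectors

For fixed $h$, the vectors $q$ range over the linear space $\prod_uH(\{u\})$. It suffices to treat a generic point of this space. By (F4), we then have $h_v(q_u)=0$ exactly when $u\in S_v$.

The $q_u$ are also pairwise independent. Otherwise $H(\{a\})=H(\{b\})$ would be one-dimensional for some $a\ne b$. By (F4), $a$ and $b$ would belong to the same sets $S_v$. Then $H(\{a,b\})$ would be one-dimensional, contrary to (3).

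By §A.2.2 we may assume that $\dim Q_L\le3$. If $S_v=L$, then $h_v=0$ by (3). Call the other dependent sets $S_v$ *lines*. For a line, $h_v$ is nonzero on $Q_L$, so $\dim Q_{S_v}=2$ and $|S_v|\ge3$. A line contains every index whose vector lies in its span. Hence distinct lines share at most one index.

For each line $S$, use (3) to choose a space $R_S$ of dimension $|S|$ with $Q_S\subseteq R_S\subseteq H(S)$. It suffices to find $q'\to q$ such that each line $S$ becomes independent and $Q'_S\to R_S$. A further small perturbation then makes $q'$ a basis, and every nonzero $h_v$ follows $Q'_{S_v}$.

We construct such $q'$ for any subfamily of the lines and any spaces $R_S\supseteq Q_S$ of dimension $|S|$, by induction on the number of lines. The empty family is trivial.

*Case 1: some line $S$ has at most two indices on other lines.* Choose distinct $a,b\in S$ including those indices. Treat the other lines by induction. Choose $R'_S\to R_S$ containing $q'_a,q'_b$, and choose the remaining $q'_u\to q_u$, for $u\in S$, to complete a basis of $R'_S$.

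*Case 2: every line has at least three indices on other lines.* There are then at least four lines. A line with four or more indices leaves at most two indices outside it, and so allows at most one other line. Thus all lines are triples. No index is on three triples, as that would require seven indices. Counting incidences, we find that $\ell=6$, that there are exactly four lines, and that each index is on exactly two of them.

Index the lines by $t=1,\dots,4$, with spans $Q_t$ and relations $c^t$. Any three of the $c^t$ are independent, since each involves an index that the other two do not. Here $\dim Q_L=3$, so the relation space has dimension three. We may therefore scale so that $\sum_tc^t=0$.

Write $R_t=Q_t+\langle w_t\rangle$. The desired conclusion is a closed condition on the $R_t$. So we may assume that any three $w_t$ are independent in the three-dimensional space $K/Q_L$. Rescale them by nonzero factors so that $\sum_tw_t\in Q_L=\sum_tQ_t$. Then change each by an element of $Q_t$ so that $\sum_tw_t=0$.

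There is now a linear map $\varphi:\mathbb R^L\to K$ with $\varphi(c^t)=w_t$ for all four $t$. Put $q'_u=q_u+\varepsilon\varphi(e_u)$. Then $\sum_uc^t_uq'_u=\varepsilon w_t$, so $Q'_t$ has dimension three and tends to $R_t$. ∎

### A.3 Proofs of the Completeness Results

**Proof of Lemma 2.** (1) The latent columns of $W$ form a basis of $\ker JW^{-1}$. If $A$ has rank $p$, the coordinate functionals on its kernel satisfy
$$\operatorname{rank}h_Z=|Z|-p+\operatorname{rank}A_{X,V\setminus Z}.$$
Compare this with (1).

(2) Let $a_v$ denote the columns of $A$. For $x\in X$, consider the statements
$$e_x\in\operatorname{span}(a_x,a_{\operatorname{ch}(x)}),\qquad a_x\in\operatorname{span}(e_x,a_{\operatorname{ch}(x)}).$$
Both hold on $\mathcal M(\mathcal G)$, because $AW=J$. They are equivalent, respectively, to
$$\operatorname{rank}A_{X,N[x]}=\operatorname{rank}A_{X\setminus\{x\},N[x]}+1,\qquad \operatorname{rank}A_{X\setminus\{x\},N[x]}=\operatorname{rank}A_{X\setminus\{x\},\operatorname{ch}(x)}.$$
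So both hold on $\mathcal R(\mathcal G)$. A generic combination of the two dependencies gives a vector $q_x$, supported on $N[x]$, with $Aq_x=e_x$ and $(q_x)_x\ne0$. The $q_x$ span a complement of $\ker A$.

Let $K'\to\ker A$ be regular, with bases $(q'_u)$. After a further perturbation, $(q'_u)_u\ne0$. The matrix $W'=[q'_L\mid q_X]$ is then invertible with nonzero diagonal. The matrix $JW'^{-1}\in\mathcal M(\mathcal G)$ has kernel $K'$ and sends each $q_x$ to $e_x$, so it tends to $A$. For the exact statement, take $K'=\ker A$.

(3) The path ranks force $A_{X,X}$ to be invertible and diagonal. For every matrix of this form,
$$\operatorname{rank}A_{Z,Y}=\operatorname{rank}A_{X,Y\cup(X\setminus Z)}-|X\setminus Z|.$$
So the column ranks determine all other ranks. Apply part (1) and compare with a generic matrix in $\mathcal M(\mathcal G)$. ∎

**Proof of Theorem 1.** Let $K\subseteq\mathbb R^V$ be faithful. Since $u\notin S_u$, fact (F4) gives vectors $q_u\in K$, supported on $N[u]$, with $(q_u)_u=1$. If $I\subseteq L$ induces an acyclic subgraph, the matrix $(h_v(q_u))_{v,u\in I}$ is unitriangular in a topological order. Hence the corank is at most the feedback number of $\mathcal G[L]$. The acyclic statement now follows from Lemma 2(2).

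If $(q,h)$ is approximable, then $K$ is a limit of regular subspaces, namely the images of the maps $h':K\to\mathbb R^V$. Proposition 1 and Lemma 2(2) therefore prove (a) and (b).

For (c), we show by induction on $\ell$ that every faithful $K$ is a limit of regular subspaces. The case $\ell=0$ is trivial. Let $D$ be a strongly connected component of $\mathcal G[L]$ with no latent parent outside $D$.

Vertices of $D$ can be matched to themselves, and only to latents in $D$. So
$$r(Z\cup D)=|D|+r_{\mathcal G-D}(Z,L\setminus D)\quad\text{for }Z\subseteq V\setminus D.$$
Thus $K_D$, viewed in $\mathbb R^{V\setminus D}$, is faithful for $\mathcal G-D$. It contains $q_u$ for all $u\in L\setminus D$. By the unitriangularity above, the relations among $(q_u)_{u\in D}$ modulo $K_D$ form a space of dimension at most one.

If this space is zero, then $K=Q_D\oplus K_D$. Approximating $K_D$ by induction finishes the proof.

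Otherwise let $C\subseteq D$ be the support of a nonzero relation. Matching $C$ to itself shows that the coordinate projection $H(C)\to\mathbb R^C$ is onto. The image of $Q_C+K_D$ has dimension less than $|C|$. So there is $w\in H(C)\setminus(Q_C+K_D)$. Replace one $q_i$, with $i\in C$, by $q_i+\varepsilon w$.

Keep $h_v$ if $C\subseteq S_v$. Otherwise the vectors indexed by $S_v\cap D$ are independent modulo $K_D$. We can then choose $h'_v\to h_v$ that agrees with $h_v$ on $K_D$ and vanishes on $Q'_{S_v\cap D}$. This gives a configuration.

Inequality (3) is unchanged if $C\subseteq S$. Otherwise, since $H(S\setminus D)\subseteq K_D$, we have
$$H'(S)\supseteq Q'_{S\cap D}\oplus H(S\setminus D),$$
which has dimension at least $|S|$. So the new configuration is faithful. It has the same $K_D$, and fewer subsets of $D$ are dependent modulo $K_D$. Induction on the number of such subsets reduces to the previous case. ∎

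### A.4 Proofs of the Incompleteness Results

**Proof of Lemma 3.** The hypotheses on the $T_i$ depend only on the ranks of the functionals $h_v$. First suppose that functionals with these ranks belong to a regular faithful configuration, for any pattern. By (F3), $K_Z=Q_{S_Z}$ for coloop-free $Z$. So each $K_i\cap K_j$ is spanned by one basis vector. The $\nu$ intersections are therefore independent, each $K_i$ is spanned by those it contains, and (2) holds.

Now let a column permutation $AP$ be a limit of matrices $A'\in\mathcal M(\mathcal H)$, where $\mathcal H$ is rank equivalent to $\mathcal G$. The column ranks of $AP$ are at most $\rho_{\mathcal H}(X,\cdot)$. The two functions have the same sum over all column sets, so they are equal. The nearby $A'$ then have these column ranks too, and their kernels are regular and faithful for $\mathcal H$.

With the groups permuted accordingly, the spaces $K'_i$ have constant dimension and converge to $K_i$. Their sum has dimension $\nu$, and this dimension cannot increase in the limit. Hence
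$$\dim(K_1+\dots+K_m)\le\nu.\tag{7}$$
Thus the equality in (2) holds for matrices generated exactly by a rank equivalent model. For their limits, (2) is to be read as the closed condition (7). Only (7) is used below. ∎

**Proof of Theorem 2.**

*The ranks of $\mathcal G_7$.* We claim that a seven-element set $Z$ has $r(Z)=7$ exactly when it meets at least three groups. Hall's condition asks that $|N[S]\cap Z|\ge|S|$ for all $S\subseteq L$, where $N[S]=\bigcup_{u\in S}N[u]$. It is automatic when $|N[S]|\ge|S|+9$. This covers the following sets:

- those containing $L_0$, for which $N[S]\supseteq S\cup X$;
- those consisting of two or three $L_{ij}$, for which $|N[S]|\ge12$;
- those consisting of four or more $L_{ij}$, for which $|N[S]|=16$.

The remaining singletons require that $Z$ meet every $T_i\cup T_j$. This proves the claim.

It follows that every six-element set has rank six. In any faithful kernel, therefore, $\dim K_i=3$, each $T_i\cup T_j$ is coloop-free of rank six, and any three $K_i$ intersect in zero. Lemma 3 applies with $\nu=6$.

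*One impostor.* Let $K=\mathbb R^3\oplus\mathbb R^4$. Take functionals $f_1,\dots,f_4$ on $\mathbb R^3$ with sum zero, any three of which are independent. Take generic functionals $y_v$ on $\mathbb R^4$, and set
$$h_v(s,t)=f_i(s)+y_v(t)\quad\text{for }v\in T_i.$$
Seven of these from two groups have rank at most $2+4$. Seven that meet three groups are independent, since by Laplace expansion their determinant is a nonzero polynomial in $y$. So $h$ embeds $K$ as a faithful subspace of $\mathbb R^V$. Since $r(L)=7$, this subspace is the kernel of a matrix $A=[A_{:,L}\mid I]$. By Lemma 2(3), $A\in\mathcal R(\mathcal G_7)$.

The space $K_i$ contains $\ker f_i\oplus0$, and these subspaces span $\mathbb R^3\oplus0$. It also contains a vector $(s_i,t_i)$ with $f_i(s_i)=1$ and $y_v(t_i)=-1$ for $v\in T_i$. The vector $t_i$ depends only on $(y_v)_{v\in T_i}$ and can take any nonzero value. So $t_1,\dots,t_4$ are independent for generic $y$. Hence $\dim\sum_iK_i=7$, which violates (7), and $A$ is an impostor.

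*Genericity in $\mathcal G^*$.* The image of $\mathbb R^3\oplus0$ in $\mathbb R^V$ consists of the vectors $\sum_i\alpha_i\mathbf 1_{T_i}$ with $\sum_i\alpha_i=0$. So the four groups of columns of $A$ have a common sum $b$.

In $\mathcal G^*$, give weight $1$ to the edges into $z$, and weight $-1$ to the other edges out of $L_{12},L_{23},L_{34},L_0$. Use the entries of $b$ as the weights out of $z$. Use the corresponding columns of $A$ as the weights out of $L_{13},L_{14},L_{24}$. The resulting mixing matrix is $A$.

For arbitrary weights, one column of each group is a combination of the other three and the total effect vector of $z$. Eliminating that vector shows that the columns in each $T_i\cup T_j$ are dependent. By the first part of the proof, the column bases of $A$ are exactly the nine-element sets containing no $T_i\cup T_j$. So no choice of weights gives larger column ranks than those of $A$.

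Attaining these ranks, and having $\sum_iK_i=K$, are therefore Zariski-open conditions on the weights. They hold at one point, and hence almost everywhere. ∎

**Proof of Theorem 3.** Write $K_i=K_{T_i}$. The pattern has $S_v=S_i$ for $v\in T_i$, and $S_v=\varnothing$ for $v\in L$.

**Step 1: Counting.** For each $i$, count the flats in $S_i$ that contain an element smaller than $i$. These counts are $0,1,2,3$ for $i\le4$, and at least two afterwards. Their sum is $\sum_id_i-|\mathcal F|$. Hence $\sum_id_i-|\mathcal F|\ge2m-2$, which says that $\ell>|\mathcal F|$. Also $d_i<|\mathcal F|$, so $|T_i|\ge2$. Each latent lies outside some $S_i$, so the model is irreducible.

**Step 2: Faithful kernels.** In a generic regular configuration, $h_{T_i}$ is a basis of the annihilator of $Q_{S_i}$. By (F1), every faithful kernel therefore satisfies
$$\dim\bigcap_{i\in I}K_i=\Big|\bigcap_{i\in I}S_i\Big|\quad\text{for all nonempty }I.\tag{8}$$

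Conversely, suppose that subspaces $K_i$ of an $\ell$-dimensional space satisfy (8). Choose $h_v$ generically in the annihilator of $K_i$ for $v\in T_i$, and generically in $K^*$ for $v\in L$. By Rado's theorem (1942), generic vectors chosen from subspaces $(F_v)_{v\in Z}$ have rank
$$\min_{Z_0\subseteq Z}\Big(\dim\sum_{v\in Z_0}F_v+|Z\setminus Z_0|\Big).$$
By (8), these numbers are the same as in the regular case. So $h$ is faithful.

For $F\in\mathcal F$, put $z_F=\bigcap_{i\in F}K_i$. By (8), this space is one-dimensional, equals $K_i\cap K_j$ for distinct $i,j\in F$, and lies in $K_i$ exactly when $i\in F$.

Each $T_i\cup T_j$ is coloop-free. To see this, take a generic regular configuration and an index $u\in L\setminus\mathcal F$. Expand the functional dual to $q_u$ in both $h_{T_i}$ and $h_{T_j}$. This gives a dependency with all coefficients nonzero.

So Lemma 3 applies with $\nu=|\mathcal F|<\ell$. Every matrix in $\mathcal U$ violates (7), which proves part (1).

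**Step 3: Matrices in $\mathcal U$ give realizations.** Let $\Lambda_i=\sum_{F\in S_i}z_F\subseteq K_i$. Order the elements of $\mathsf N$ so that the first three form a basis. The second $K_i$ meets the first in dimension one. Each later $K_i$ shares at least two distinct $z_F$ with its predecessors. Therefore
$$\dim\sum_iK_i\le\sum_id_i-1-2(m-2)=\ell.$$

On $\mathcal U$ equality holds, so the last $K_i$ meets the sum of the others in dimension exactly two. This intersection contains $\Lambda_i$. Any $i$ can be placed last, because $\{1,2,3,4\}\setminus\{i\}$ contains a basis. Hence $\dim\Lambda_i=2$ for all $i$.

The space $\Pi=\Lambda_1+\Lambda_2$ has dimension three. It contains $\Lambda_3$, which is spanned by its intersections with $\Lambda_1$ and $\Lambda_2$. Every other $\Lambda_i$ is spanned by its intersections with these three, so it also lies in $\Pi$. By (8), the $\Lambda_i$ realize $\mathsf N$ in $\Pi$. Thus there are a unique $(\lambda_i)\in\operatorname{Real}(\mathsf N)$ and an injective linear map $g:\mathbb R^3\to K$, unique up to a scalar, with $g\lambda_i=\Lambda_i$.

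**Step 4: Every realization occurs.** Given $(\lambda_i)$, take
$$K=\mathbb R^3\oplus\bigoplus_iE_i,\qquad\dim E_i=d_i-2,\qquad K_i=\lambda_i\oplus E_i.$$
An intersection of two or more $K_i$ equals the intersection of the corresponding $\lambda_i$. So (8) holds, and clearly $\sum_iK_i=K$. Step 2 and Lemma 2(3) give a matrix in $\mathcal U$ with realization $(\lambda_i)$. Together with Step 3, this proves part (2).

**Step 5: Coordinates.** Identify $K$ with $\mathbb R^L$ through $h_L$, so that $K_i=\ker A_{T_i,L}$. Let $\mathcal U_0\subseteq\mathcal U$ be the open set on which $g_{11}\ne0$ and each $\Lambda_i$ projects isomorphically onto the first two coordinates. Normalize $g_{11}=1$. Each row of $A_{T_i,L}$ kills $\Lambda_i$, and so is determined by its last $\ell-2$ entries.

Send $A=[A_{:,L}\mid\Delta]\in\mathcal U_0$ to the tuple consisting of $(\lambda_i)$, $g$, those entries, and $\Delta$. This is an injection into $\operatorname{Real}(\mathsf N)\times\mathbb R^s$. All kernels, sums and intersections involved have constant dimension. By Cramer's rule, the map and its inverse are locally rational.

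It remains to show that the image is Zariski open. Take any tuple for which $g$ is injective, $\Delta$ is invertible and the projection condition holds. Build $A$ from it. We check (3) for nonempty $S$:

- If $S$ lies in no $S_i$, then $H(S)=K$.
- If $S=\{F\}$ with $F\in\mathcal F$, then $H(S)\supseteq g\big(\bigcap_{i\in F}\lambda_i\big)\ne0$.
- If $|S|\ge2$ and $S\subseteq S_i$, then $i$ is unique, and $\dim H(S)=\dim K_i\ge d_i\ge|S|$.

By (F2) and Lemma 2(3), membership of $A$ in $\mathcal U$ is thus an open condition on the tuple. When it holds, $z_F=g\big(\bigcap_{i\in F}\lambda_i\big)$ for all $F$, so $A$ maps back to the given tuple.

Finally, $h_L$ is generic in Step 4, so that construction lands in $\mathcal U_0$. The image therefore projects onto $\operatorname{Real}(\mathsf N)$. ∎

**Proof of Corollary 1.** (1) We use Mnëv's theorem (1988) in the form of Lafforgue (2003) and Cartwright (2015, Theorem 5.3). For every finitely generated $\mathbb Z$-algebra $R$, there is a rank-three matroid with the following property. Its realization space, a free quotient by $\mathrm{PGL}_3$, is an open subset of some $\mathbb A^k\times\operatorname{Spec}R$ that projects onto $\operatorname{Spec}R$.

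Take $R$ defining $\Sigma$. We may assume that the matroid is simple. Freeness excludes the case in which all elements but one are collinear, so four elements are in general position. The projection is onto on real points, because every nonempty open subset of real affine space has real points. Now apply Theorem 3.

(2) Let $\mathsf N$ be the uniform matroid of rank three on five elements. Then $d_i=4$, $\ell=13$, $p=45$ and $\dim\operatorname{Real}(\mathsf N)=2$. So $\dim\mathcal U\ge2+38+12\cdot45=580$.

A matrix in $\mathcal M\cap\mathcal R$ is specified by the ten points $z_F\in\mathbb P^{12}$, by $45$ rows in the nine-dimensional annihilators that these points determine, and by $\Delta$. Since $\mathcal M\cap\mathcal R$ is dense in $\mathcal M$, we get $\dim\mathcal M\le120+405+45=570$.

(3) Deciding whether a rank-three matroid is realizable over $\mathbb R$ is $\exists\mathbb R$-complete (Kim et al., 2024). We may assume that it is simple and has four elements in general position, since the remaining simple matroids are realizable. Apply Theorem 3(2). The constraint holds on the model by Lemma 3. ∎

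**Proof of Corollary 2.** A transversal matroid of rank $\ell$ has a presentation by $\ell$ sets. Each realization, together with $q=0$, is a faithful configuration. For $\ell\le6$, Proposition 1 shows that the regular faithful subspaces are dense in the realization space. They are the image of a Zariski-open set of matrices with prescribed zeros, so the space is irreducible.

For $\mathcal G_7$, the spaces $H(\{u\})$ have constant dimension on the realization space, so the regular subspaces form a nonempty Zariski-open subset. The condition $\sum_iK_i=K$ defines another one, disjoint from the first. So the space is reducible.

For the last assertion, set $\Delta=I$ in the proof of Theorem 3. ∎

### A.5 Proof of Lemma 1

The "if" direction is immediate. For the converse we use the finite-difference method of Darmois and Skitovich (see Kagan et al., 1973).

Put $n=|V|$, and suppose that $A^{(j)}E^{(j)}\to AE$ in law, with $A^{(j)}\in\mathcal M(\mathcal H)$. After perturbing and rescaling, we may assume that all columns of $A^{(j)}$ have unit length. Passing to a subsequence, they converge to unit vectors $b_1,\dots,b_n$.

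The characteristic functions converge locally uniformly. On a fixed ball around zero, their logarithms $\psi_j$ are therefore defined for large $j$, and converge to
$$\psi(t)=\sum_v\phi_v(\langle t,a_v\rangle).$$
Here $\phi_v$ is the logarithm of the characteristic function of $E_v$.

Write $\nabla_sf(t)=f(t+s)-f(t)$. A difference in a direction orthogonal to column $v$ of $A^{(j)}$ kills the $v$-th summand of $\psi_j$. Passing to the limit gives
$$\nabla_{s_1}\cdots\nabla_{s_n}\psi=0\quad\text{near zero, for all small }s_v\perp b_v.$$

Suppose that some column $a_u$ is proportional to no $b_v$. For small $\delta$, choose each $s_v$ with $\langle s_v,a_u\rangle=\delta$. For each $v\ne u$, apply one more difference, in a direction orthogonal to $a_v$ whose inner product with $a_u$ is $\delta$. Such directions exist by irreducibility. We obtain $\nabla_\delta^{2n-1}\phi_u=0$ near zero for all small $\delta$.

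So the continuous function $\phi_u$ is a polynomial near zero. By Marcinkiewicz's theorem, $E_u$ is Gaussian or constant, a contradiction. Hence the $n$ pairwise non-proportional columns of $A$ are multiples of the $b_v$, in some order. The set $\overline{\mathcal M(\mathcal H)}$ is invariant under column scaling, which finishes the proof. ∎

## B Discussion of Related Work

**Equivalence by ranks.** The proof of Lemma 3 in Dai et al. (2026) includes the assertion that every real representation of a transversal matroid comes from filling in the nonzero entries of a presentation. Example 1 shows that this can fail. Theorem 2 shows that it can fail even in the limit, and Proposition 1 shows that the limiting version holds up to rank six. Their equivalence criterion, read for generic parameters, compares only matrices generated by graphs. Our results do not contradict it.

**Transversal matroids.** Up to closure, our regular subspaces are the basis shape loci of Marcott (2019). He showed that these loci have the expected codimension of Ford (2015), and that for positroids they are Zariski dense in the realization space. Proposition 1 gives density for all transversal matroids of rank at most six, and the example in Corollary 1(2) shows that a realization space can exceed the expected dimension. Fink and Olarte (2022) study the tropical version of the same parametrization.

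**Realization spaces.** Liwski and Mohammadi (2024) prove irreducibility for inductively connected matroids, and Corey and Luber (2023) study singularities of small realization spaces. Universality for arbitrary rank-three matroids is Mnëv's theorem, which we use as a black box. Theorem 3 transfers it to transversal matroids, although every one of them is realizable over $\mathbb R$. The transfer rests on the classical fact that pairwise incident projective lines are either concurrent or coplanar.
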